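# UNIVERSALLY ROBUST ACTIVE INFERENCE: ONE POLICY FOR ALL ORDERED AMBIGUITY SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust active inference decides which labels to acquire by minimizing worst-case variance over an ambiguity set built around an uncertainty proxy. The resulting policy depends on the shape and radius of the set, and neither is known in practice. We determine the cost of making no such choice. Call an ambiguity set *ordered* if it is closed under swapping a larger residual risk toward a unit with a larger proxy. This covers balls of every symmetric norm and radius, relative-error and divergence balls, rank constraints, and arbitrary monotone miscalibration. We give one closed-form policy that is within an explicit factor $S$ of minimax for all ordered sets simultaneously. The policy is optimal instance by instance: for every target and every proxy, no policy has a factor below $S/25$. When query probabilities are unclipped, sequential querying and biased estimators cannot improve this order. For a constant proxy, we prove the sharp bound $S\le 1+\log G$, where $G$ is the efficiency gain available from target geometry. For a regression coefficient with Gaussian covariates, $S\approx1.13$. By comparison, the $L_2$-robust policy can lose a factor of order $n^{1/3}$ on $n$ units at every radius.

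## 1 INTRODUCTION

Model predictions are now available for entire populations in which only a few outcomes can be verified. Prediction-powered inference uses the verified outcomes to correct the predictions (Angelopoulos et al., 2023). Active statistical inference also chooses which outcomes to verify (Zrnic & Candès, 2024). Its ideal policy queries unit $i$ with probability proportional to $\sqrt{\Lambda_iv_i}$. Here the *loading* $\Lambda_i$ is determined by the target, and the *residual risk* $v_i$ is the mean squared error of the prediction.

The residual risk is unknown, and replacing it by an inaccurate proxy $\hat v$ can greatly inflate the variance. Li et al. (2025) respond by optimizing a worst-case criterion along a path toward uniform sampling. Residual-robust active statistical inference (RASI; Anonymous, 2026) keeps the loading fixed, places $v$ in an $L_2$ ball around $\hat v$, and optimizes over all policies. As the radius grows, its allocation becomes proportional to $\Lambda^{2/3}$.

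The ambiguity set is itself a model, however. The same paper shows that other $L_p$ balls produce every exponent between $1/2$ and $1$, and it gives no efficiency guarantee for its choice of radius. A proxy might also be accurate in relative terms, or rank the units well while being badly calibrated. This leaves a basic question: *how should labels be allocated when we do not know in what sense the proxy is wrong?*

We answer it for all ambiguity sets that respect the ordering of the proxy. Assign unit $i$ the score

$$
s_i=\frac{\Lambda_i}{\displaystyle\sum_{j:\,\hat v_j\ge\hat v_i}\Big\{\Lambda_j-\big(\sqrt{\Lambda_j}-\sqrt{\Lambda_i}\big)_+^2\Big\}},
\qquad S=\sum_i s_i, \tag{1}
$$

and sample in proportion to these scores. The rule has no tuning parameter and uses only the ranks of the proxy.

We make three contributions. First, we prove that (1) is within a factor $S$ of minimax for every ordered ambiguity set. Second, we prove that $S$ is the best possible factor, up to an absolute constant, for each loading vector and each proxy. The lower bound extends to sequential designs with arbitrary estimators. Third, we find the exact worst-case price for symmetric ambiguity sets: it is $1+\log G$.

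To our knowledge, earlier minimax guarantees in active inference concern only the set used to construct the policy. General techniques for simultaneous optimization (Goel & Meyerson, 2006) yield a factor $O(\log n)$ for symmetric sets. They do not cover a nonconstant proxy or give an explicit price for an individual target. Appendix B discusses further related work.

## 2 SAMPLING GEOMETRY AND ORDERED AMBIGUITY

Consider $n$ units with observed covariates and residuals $r_i=Y_i-f(X_i)$. Up to a known constant, a full-data linear regression coefficient equals

$$
\theta=\sum_{i=1}^n a_ir_i,
$$

with known coefficients $a_i$. We absorb signs into the residuals and discard units with $a_i=0$. Thus $a_i>0$, and we set $\Lambda_i=a_i^2$ and $v_i=\mathbb E r_i^2$.

**Variance geometry.** Independent queries $\xi_i\sim\mathrm{Bernoulli}(\pi_i)$ give the estimator $\hat\theta=\sum_i a_ir_i\xi_i/\pi_i$, with

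$$
\mathbb E(\hat\theta-\theta)^2=\sum_i\Lambda_iv_i(\pi_i^{-1}-1). \tag{2}
$$

Following RASI, we optimize the policy-dependent part of (2). Write $\pi=Bp$, where $B$ is the label budget and the *policy* $p$ is a positive probability vector. For a bounded set $\mathcal V\subset\mathbb R_+^n$ containing a nonzero vector, define

$$
Q_{\mathcal V}(p)=\sup_{v\in\mathcal V}\sum_i\frac{\Lambda_iv_i}{p_i},
\qquad Q^*_{\mathcal V}=\inf_pQ_{\mathcal V}(p).
$$

Section 5 restores the constraint $\pi_i\le1$.

**Ordered ambiguity.** Write $j\succeq i$ if $\hat v_j\ge\hat v_i$. An *upward swap* exchanges $v_i$ and $v_j$ when $j\succeq i$ and $v_j<v_i$.

**Definition 2.1.** An ambiguity set is *ordered* if it is closed under upward swaps.

Thus a plausible risk vector stays plausible when it is brought into better agreement with the proxy. The definition does not involve the loading or require convexity. The following constraints all define ordered sets, provided the resulting set is bounded (Appendix A.1).

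- $\|h(v)-h(\hat v)\|\le\delta$, for any permutation-invariant norm, any radius, and any nondecreasing $h$ applied coordinatewise. This includes all $L_p$ balls on the variance, standard-deviation, and logarithmic scales.
- A bound on a coordinatewise Bregman divergence between $v$ and $\hat v$.
- A bound on the number of pairs that $v$ and $\hat v$ rank in opposite orders.
- $v=g(\hat v)$, for a nondecreasing function $g$.

Unions and intersections preserve closure under swaps. If the proxy is constant, the ordered sets are exactly the permutation-invariant sets.

**Price of universality.** Define

$$
\kappa(p)=\sup_{\mathcal V\text{ ordered}}\frac{Q_{\mathcal V}(p)}{Q^*_{\mathcal V}},
\qquad \kappa^*=\inf_p\kappa(p).
$$

With $\kappa(p)B$ labels, the policy $p$ matches every oracle that has $B$ labels and knows the correct ambiguity set. Some restriction on the sets is needed: allowing all singletons forces a price of $n$.

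## 3 UNIVERSALLY ROBUST ACTIVE SAMPLING

Let $p^\circ=s/S$, with the scores in (1).

**Theorem 3.1 (One policy for all ordered sets).** *For every loading vector, every proxy, and every ordered $\mathcal V$,*

$$
\sup_{v\in\mathcal V}\sum_i\frac{\Lambda_iv_i}{s_i}\le Q^*_{\mathcal V}. \tag{3}
$$

*Equality holds for some ordered set, so $\kappa(p^\circ)=S$.*

The proof is in Appendix A.2. A comparison network rearranges all level sets of $v$ at once, which reduces (3) to a matching problem. The dual of that problem is then handled one pair of units at a time.

**Geometry-aware fallback.** Let $s^0$ and $S_0$ denote the scores and their sum for a constant proxy. The summand in (1) is Huber's function of $a_j$ with threshold $a_i$. Consequently, $s_i^0$ grows like $\sqrt{\Lambda_i}$ for very small loadings and like $\Lambda_i$ for very large ones. The observed loadings determine the transition.

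**Geometry gain.** Put

$$
G=\frac{n\sum_i\Lambda_i}{(\sum_i\sqrt{\Lambda_i})^2}\ge1.
$$

This is the efficiency of optimal sampling relative to uniform sampling when the residual risk is constant.

**Theorem 3.2 (Sharp price of the fallback).** *For a constant proxy,*

$$
\kappa^*\le S_0\le1+\log G.
$$

*For every $g\ge1$, the supremum of $\kappa^*$ over all $n$ and all loadings with $G\le g$ equals $1+\log g$.*

Appendix A.3 gives the proof. The fallback also gives a guarantee for additive errors around any proxy.

**Corollary 3.3 (Additive errors).** *Let $\hat v\ne0$, and let $p^{\rm plug}\propto\sqrt{\Lambda\hat v}$ have sum one. The policy*

$$
p=\frac{p^{\rm plug}+s^0}{1+S_0}
$$

*satisfies $Q_{\mathcal V}(p)\le(2+\log G)Q^*_{\mathcal V}$ for every $\mathcal V=\hat v+\mathcal E$ with $\mathcal E\subset\mathbb R_+^n$ nonempty, bounded, and permutation-invariant.*

The worst case over an $L_p$ ball has nonnegative errors. The corollary therefore covers every norm and radius considered by RASI. It also covers nonconvex constraints, such as a bounded error on at most $k$ units.

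## 4 BEYOND FIXED POLICIES: MATCHING LOWER BOUNDS

We first compare $p^\circ$ with all other fixed policies.

**Theorem 4.1 (Instance optimality).** *For every loading vector and every proxy,*

$$
S/25\le\kappa^*\le S.
$$

*Moreover, every policy $p$ satisfies*

$$
\sum_i\frac{(p_i^\circ)^2}{p_i}\le\frac{50\,\kappa(p)}{S}. \tag{4}
$$

The left side of (4) is $1+\chi^2(p^\circ\|p)$. Hence any policy with a price of optimal order must be within bounded $\chi^2$-divergence of (1).

**Sequential designs and arbitrary estimators.** One might hope to avoid this price by learning the ambiguity set from early labels. A *procedure* is any randomized algorithm that queries residuals sequentially, stops, and returns an estimate. Pilot labels count as queries, and the estimate may be biased.

**Theorem 4.2 (Optimality among all procedures).** *Let $\rho\ge1$, $B\ge(1200\rho)^2$, and $B\max_i s_i\le1$. Suppose a procedure satisfies*

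$$
\mathbb E(\hat\theta-\theta)^2\le\rho\,Q^*_{\mathcal V}/B \tag{5}
$$

*for every ordered $\mathcal V$, every $v\in\mathcal V$, and all independent residuals with $\mathbb Er_i^2\le v_i$. Then its expected number of queries on the input $r=0$ is at least $BS/(1200\rho)$.*

By (2) and (3), querying once with $\pi_i=Bs_i$ achieves (5) with $\rho=1$ and $BS$ expected labels. The budget needed for universal robustness is therefore $\Theta(BS)$ on every instance in this regime.

Both theorems are proved in Appendix A.4, and we have not optimized their constants. Like RASI's ambiguity sets, Theorem 4.2 restricts only second moments. Additional tail assumptions can make adaptive learning more effective.

## 5 IMPLEMENTATION AND INFERENCE

**Policy construction.** The denominator in (1) equals

$$
\sum_{j\succeq i,\ a_j\le a_i}\Lambda_j
+2a_i\sum_{j\succeq i,\ a_j>a_i}a_j
-\Lambda_i\,\#\{j\succeq i:a_j>a_i\}.
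$$

Insert the units into a balanced search tree keyed by $a$, in decreasing order of the proxy and with tied units inserted together. Maintaining counts and the two sums gives all scores in $O(n\log n)$ operations.

**Propensity bounds.** Let $Q^*_{\mathcal V}(B)$ be the infimum of $\sup_{v\in\mathcal V}\sum_i\Lambda_iv_i/\pi_i$ over $0<\pi_i\le1$ with $\sum_i\pi_i\le B$.

**Proposition 5.1 (Clipping).** *For every ordered $\mathcal V$ and every $B>0$:*

*(i) The probabilities $\min(1,Bs_i)$ have criterion at most $2Q^*_{\mathcal V}(B)$.*

*(ii) The probabilities $\min(1,Bs_i/S)$ use at most $B$ expected labels and have criterion at most $(S+1)Q^*_{\mathcal V}(B)$.*

*(iii) If $B\max_i s_i\le\eta\le1$, then both $Q^*_{\mathcal V}(B)$ and the minimax value of the exact variance (2) lie between $(1-\eta)Q^*_{\mathcal V}/B$ and $(1+\eta)Q^*_{\mathcal V}/B$.*

The upper bounds thus hold at every budget. We do not claim a matching lower bound for all instances in which clipping is active.

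**Inference.** The probabilities use no evaluation outcomes, so the estimator is design-unbiased. Reserving a fraction $\varepsilon$ of the budget for uniform sampling supplies a propensity floor and multiplies the unclipped price by at most $(1-\varepsilon)^{-1}$. The design-based intervals of Anonymous (2026, Appendix A.1) then apply under the conditions stated there.

For logistic coefficients and other outcome-affine targets, that paper derives the same criterion for the asymptotic variance, and the loading must be estimated. If $c\le\hat\Lambda_i/\Lambda_i\le C$ for all $i$, the policy computed from $\hat\Lambda$ has price at most $(C/c)\hat S$.

## 6 EXAMPLES

Let $C_1,\dots,C_K$ be the classes of tied units in decreasing order of the proxy, and put $P_k=C_1\cup\dots\cup C_k$.

**Gaussian regression.** With centered Gaussian covariates, the population value of $a$ is a multiple of $|Z|$, where $Z$ is standard normal. Then $G=\pi/2$ in every dimension, and the bound in Theorem 3.2 is below $1.46$. The population version of $S_0$ is

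$$
\mathbb E\left[\frac{Z^2}{1-\mathbb E\{(|Z'|-|Z|)_+^2\mid Z\}}\right],
$$

where $Z'$ is an independent copy. Numerical integration gives approximately $1.13$.

**Tuning the radius is not enough.** Take a constant proxy, one unit of loading $m$, and $m$ units of loading one. Then $G\le2$, so $S<1.7$.

At any radius, the unclipped RASI policy equalizes $c_1\Lambda_i/p_i^2+c_2\Lambda_i^2/p_i^3$ across units, for some $c_1,c_2\ge0$ that are not both zero. This forces $p_1\le m^{2/3}p_j$ for every $j>1$, and hence $p_1\le m^{-1/3}$. Arithmetic and geometric mixtures of the plug-in and uniform policies obey the same bound.

For $\mathcal V=\{v\ge0:\|v\|_1\le1\}$ we have $Q^*_{\mathcal V}=2m$, whereas these policies have $Q_{\mathcal V}\ge m^{4/3}$. Their price is at least $m^{1/3}/2$. Switching to the $L_1$ fallback $p\propto\Lambda$ does not solve the general problem, since constant risks give it a price of at least $G$.

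**Mean estimation.** Take $\Lambda\equiv1$. Then $s_i=1/|P_k|$ on $C_k$. The ordered set $\{e_j:j\in P_k\}$ has minimax value $|P_k|$, which forces $\kappa(p)p_i\ge1/|P_k|$ on $C_k$. The policy is therefore exactly optimal:

$$
\kappa^*=S=\sum_k|C_k|/|P_k|.
$$

For a proxy without ties, one samples in inverse proportion to rank.

For integer $B\le n$, Proposition 5.1(i) then uses at most $B\{1+\log(n/B)\}$ labels. For large $B$, this order is necessary to match that guarantee. To see this, merge the top $B$ units into one class. Sets ordered for the merged proxy are ordered for the original one. Proposition 5.1(iii) and Theorem 4.2 with $\rho=4$ now give the lower bound.

**Separation of geometry and uncertainty.** If every class has the same empirical distribution of loadings, (1) factorizes exactly:

$$
S=S_0\sum_k\frac{|C_k|}{|P_k|}. \tag{6}
$$

By Theorem 4.1, the optimal price is, up to a constant, the product of a geometry price and an uncertainty price. With $K$ equal classes, it is at most $(1+\log G)(1+\log K)$.

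In general, suppose the $a_i$ occupy $D$ dyadic intervals. Each unit $j\succeq i$ in the same interval as $i$ contributes at least $\Lambda_i/4$ to the denominator of $s_i$. Hence $S\le4D(1+\log n)$.

Conversely, take $\sqrt n$ classes, each with $a_i=i^{-3/4}$ for $i\le\sqrt n$. For one class alone, the denominator in (1) is at most $10i^{-1/2}$, so $S_0\gtrsim\log n$. By (6), the worst-case price for loadings of polynomial range is $\Theta(\log^2n)$.

## A ADDITIONAL THEORY AND PROOFS

Throughout, write $x(A)=\sum_{i\in A}x_i$ for a vector $x$, and put

$$
k_{ij}=a_j^2-(a_j-a_i)_+^2,\qquad w_i=\sum_{j\succeq i}k_{ij}=\Lambda_i/s_i.
$$

The kernel $k_{ij}$ is nondecreasing in both $a_i$ and $a_j$, and $k_{ij}+k_{ji}=2a_ia_j$.

### A.1 Examples of ordered sets

An upward swap preserves the sum of the two affected coordinates of $h(v)-h(\hat v)$ and leaves both between their old values. The new vector is therefore a convex combination of the old vector and its transposition. No permutation-invariant norm can increase.

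Next, if $F$ and $H$ are monotone in opposite directions, an upward swap cannot increase $\sum_iF(v_i)H(\hat v_i)$. The only arrangement-dependent part of a Bregman divergence, $-\sum_iv_i\phi'(\hat v_i)$, has this form.

For rank constraints, fix a unit $l$ that is not swapped. The indicator that unit $i$ is discordant with $l$ is

$$
\mathbf 1\{v_i<v_l\}\mathbf 1\{\hat v_i>\hat v_l\}+\mathbf 1\{v_i>v_l\}\mathbf 1\{\hat v_i<\hat v_l\},
$$

a sum of two products of the same kind. The swapped pair is not discordant after the swap, so the total count cannot increase.

Finally, a vector $g(\hat v)$ with $g$ nondecreasing admits no upward swap.

### A.2 Proof of universal robustness

Fix weights $W\in\mathbb R_+^n$. For $A\subset[n]$, form the bipartite graph joining each *source* $i\in A$ to every *destination* $j\succeq i$, with edge weight $W_j$. Let $m_W(A)$ be the maximum weight of a matching.

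**Lemma A.1 (Simultaneous rearrangement).** *Every $v\in\mathbb R_+^n$ can be transformed by finitely many upward swaps into a vector $v'$ with*

$$
\sum_jW_jv'_j=\int_0^\infty m_W(\{i:v_i>t\})\,dt.
$$

*Proof.* Visit the units $j$ in decreasing order of $W_j$. When visiting $j$, scan the other unvisited units $i\preceq j$ in decreasing order of the proxy. Swap their current values whenever $v_i>v_j$. Ties in either ordering are broken in advance.

The list of comparisons does not depend on $v$. Each comparison replaces two entries by their maximum and minimum, so it commutes with thresholding. It therefore suffices to treat $v=\mathbf 1_A$.

For this input, $j$ keeps its own 1 if it has one. Otherwise it takes the highest unused 1 located at some $i\preceq j$, if there is any. Unused 1s stay at their original, unvisited positions. Thus the algorithm matches the heaviest remaining destination $j$ to a highest eligible remaining source $i$.

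Some optimal matching of the remaining graph makes the same choice. If $j$ is unmatched in an optimal matching, match it to $i$ and release any partner of $i$. The weight does not decrease. If $j$ is matched to $i'\ne i$, exchange the partners of $i$ and $i'$. This is feasible because $i'\preceq i$. Induction shows that the algorithm attains $m_W(A)$. □

*Proof of Theorem 3.1.* Fix any policy $p$ and put $W_j=\Lambda_j/p_j$, so that $a_j^2=p_jW_j$. We first show that

$$
k_{ij}\le p_jW_i+p_i(W_j-W_i)_+. \tag{7}
$$

If $a_j\ge a_i$, the arithmetic–geometric mean inequality gives

$$
k_{ij}=2a_ia_j-a_i^2\le p_jW_i+p_iW_j-p_iW_i.
$$

If $a_j<a_i$, then $k_{ij}=p_jW_j$. This satisfies (7) immediately when $W_j\le W_i$. When $W_j>W_i$, we must have $p_j<p_i$, and (7) follows again.

Now fix $A$. By duality for weighted bipartite matching (Egerváry's theorem; Schrijver, 2003), there are nonnegative numbers $(u_i)_{i\in A}$ and $(x_j)_{j\le n}$ such that

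$$
W_j\le u_i+x_j\quad(i\in A,\ j\succeq i),
\qquad \sum_{i\in A}u_i+\sum_jx_j=m_W(A).
$$

We bound the terms of $w(A)=\sum_{i\in A}\sum_{j\succeq i}k_{ij}$ in three groups.

- A diagonal term satisfies $k_{ii}=p_iW_i\le p_i(u_i+x_i)$.
- If $i\ne j$ and both $(i,j)$ and $(j,i)$ occur, then
$$
k_{ij}+k_{ji}=2a_ia_j\le p_jW_i+p_iW_j\le p_j(u_i+x_i)+p_i(u_j+x_j).
$$
- If only $(i,j)$ occurs, increase $W_i$ and $W_j$ to $u_i+x_i$ and $u_i+x_j$, keeping $p$ fixed. This cannot decrease the kernel, so (7) gives
$$
k_{ij}\le p_j(u_i+x_i)+p_ix_j.
$$

Across these bounds, each product $p_ju_i$ and each product $p_jx_i$ appears at most once. Since $\sum_jp_j=1$, we obtain $w(A)\le m_W(A)$.

Apply this to the level sets of $v\in\mathcal V$. Lemma A.1 supplies $v'\in\mathcal V$ with

$$
\sum_iw_iv_i=\int_0^\infty w(\{v>t\})\,dt\le\sum_jW_jv_j'\le Q_{\mathcal V}(p).
$$

Taking the supremum over $v$ and the infimum over $p$ proves (3). For the ordered set $\{\mathbf 1_{C_1}\}$, both sides of (3) equal $a(C_1)^2$. □

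### A.3 Proof of the sharp geometry bound

*Upper bound in Theorem 3.2.* Let $\mathbb E$ denote the average over units, and rescale so that $\mathbb Ea=1$ and $\mathbb Ea^2=G$. Define the nondecreasing concave function

$$
\omega(\alpha)=G-\mathbb E(a-\alpha)_+^2 .
$$

Then $\omega(0)=0$, $\mathbb E\omega(a)=1$, and $S_0=\mathbb E\{a^2/\omega(a)\}$. Put

$$
x=a-1,\qquad V=\mathbb Ex_-^2,\qquad b=\mathbb Ex_-=\mathbb Ex_+,\qquad c=1+V.
$$

Since $x_-\le1$, we have $b^2\le V\le b\le1$. Hence $0\le c-2b\le1-V$.

We also have $\omega(1)=c$ and $\omega'(1)=2b$, so $\omega(a)\le\ell:=c+2bx$. The expression $T=2a/c-\ell/c^2+\ell$ is affine in $a$ and satisfies

$$
\mathbb ET=c+\frac1c,
\qquad
\frac{a^2}{\ell}+\ell=T+\frac{x^2(c-2b)^2}{c^2\ell}. \tag{8}
$$

Suppose first that $a\le1$. Concavity gives $a\le ca\le\omega(a)\le\ell$. The function $u\mapsto a^2/u+u$ increases for $u\ge a$, and $\ell\ge c-2b$. Thus (8) yields

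$$
\frac{a^2}{\omega(a)}+\omega(a)\le T+\frac{1-V}{c}\,x^2. \tag{9}
$$

Suppose next that $a>1$, so that $c\le\omega(a)\le\ell$. Consider the convex function $u\mapsto(1+2x)/u+u$. At $u=c$ it equals $T-2bx(1-c^{-2})\le T$. At $u=\ell$ it is at most $T$ by (8). Therefore

$$
\frac{a^2}{\omega(a)}+\omega(a)\le T+\frac{x^2}{\omega(a)}. \tag{10}
$$

List the units with $a>1$ in increasing order of $a$. Let $U_0=c$ and $U_r=U_{r-1}+x_r^2/n$, so the final value is $G$. For $\alpha>1$,

$$
\omega(\alpha)-c=\mathbb E\{(a-1)_+^2-(a-\alpha)_+^2\}\ge\mathbb E[x^2\mathbf 1\{1<a\le\alpha\}].
$$

Hence $\omega(a_r)\ge U_r$, and

$$
\mathbb E\left[\frac{x^2\mathbf 1\{a>1\}}{\omega(a)}\right]\le\sum_r\frac{U_r-U_{r-1}}{U_r}\le\log\frac Gc .
$$

Averaging (9) and (10), and using $c+1/c=2+V^2/c$, gives

$$
S_0\le1+\frac Vc+\log\frac Gc\le1+\log G.
$$

The last step uses $V/(1+V)\le\log(1+V)$.

*Sharpness.* The case $g=1$ is immediate. Fix $g>1$ and an integer $J\ge1$. Put $T_l=g^{l/J}$, $m_0=1$, and $m_l=T_l-T_{l-1}$ for $1\le l\le J$. For a large integer $L$, let block $l\in\{0,\dots,J\}$ contain $n_l=L^{2(J-l)+2}$ units of loading $m_l/n_l$. As $L\to\infty$, the geometry gain tends to $g$.

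Let $\mathcal V_l$ consist of all binary vectors with $t=n_l/L$ ones. Suppose $p$ assigns total mass $\bar p_l$ to block $l$. Averaging over the $t$-subsets of this block and applying Cauchy–Schwarz gives

$$
Q_{\mathcal V_l}(p)\ge t\,m_l/\bar p_l.
$$

An oracle can allocate mass $1-\varepsilon$ in proportion to $\Lambda$ on blocks $0,\dots,l$, and mass $\varepsilon$ in proportion to $a$ on any remaining blocks. With $\varepsilon=L^{-1/2}$, this shows that

$$
Q^*_{\mathcal V_l}\le\frac{tT_l}{1-\varepsilon}+\frac1\varepsilon\Big(\sum_{h>l}\sqrt{m_hn_h}\Big)^2=(1+o(1))\,tT_l.
$$

Thus $\kappa(p)\bar p_l\ge(1-o(1))m_l/T_l$, uniformly in $p$. Summing over $l$ gives

$$
\liminf_{L\to\infty}\kappa^*\ge1+J(1-g^{-1/J}).
$$

The right side tends to $1+\log g$ as $J\to\infty$. To enforce $G\le g$, use the construction with $g'<g$ and let $g'\uparrow g$. □

*Proof of Corollary 3.3.* We have $(1+S_0)p\ge p^{\rm plug}$ and $(1+S_0)p\ge s^0$. Cauchy–Schwarz and (3) therefore give

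$$
Q_{\mathcal V}(p)\le(1+S_0)\big(Q^*_{\{\hat v\}}+Q^*_{\mathcal E}\big)\le(1+S_0)Q^*_{\mathcal V}.
$$

Now apply Theorem 3.2. □

### A.4 Proofs of the lower bounds

We use a comparable kernel with a unimodality property. For $\alpha>0$ and $j\in P_k$, define

$$
M_k(\alpha)=\sum_{j\in P_k}a_j\min(a_j,\alpha),\qquad
q_{k,\alpha}(j)=\frac{a_j\min(a_j,\alpha)}{M_k(\alpha)},\qquad
\sigma_k(j)=\frac{\Lambda_j}{M_k(a_j)}.
$$

Each $q_{k,\alpha}$ is a probability vector. The function $M_k$ is nondecreasing, and $M_k(\alpha)/\alpha$ is nonincreasing. Consequently, $\alpha\mapsto q_{k,\alpha}(j)$ is nondecreasing up to $a_j$ and nonincreasing afterward. Its maximum is $\sigma_k(j)\le1$.

Set $\bar s_j=\sigma_k(j)$ for $j\in C_k$, and $\bar S=\sum_j\bar s_j$. Since

$$
a_j\min(a_i,a_j)\le k_{ij}\le2a_j\min(a_i,a_j),
$$

we have $s\le\bar s\le2s$. Also, $\sigma_k(j)\le\bar s_j$ for every $j\in P_k$.

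**Test sets.** Sort $P_k$ by $a$. Let $I$ be a block of consecutive units, with smallest and largest values $\alpha_1$ and $\alpha_2$. Let $\alpha(j)$ be the projection of $a_j$ onto $[\alpha_1,\alpha_2]$. Define the *test vector*

$$
z_j=q_{k,\alpha(j)}(j)\quad(j\in P_k),\qquad z_j=0\quad(j\notin P_k),
$$

and put $Z=\sum_jz_j$.

On $I$ we have $z=\sigma_k$. The units before $I$ contribute at most one to $Z$, as do those after it. Unimodality gives $q_{k,\alpha_1}\le z\le\sigma_k$ on $P_k$. Hence

$$
1\le Z\le\sigma_k(I)+2,\qquad z\le\bar s. \tag{11}
$$

Put $v_j=z_j^2/\Lambda_j$, and let $\mathcal V_z$ contain all rearrangements of $v$ within $P_k$. This set is ordered. Both $z_j/a_j$ and $\Lambda_j/z_j$ are nondecreasing functions of $a_j$ on $P_k$:

| | $a_j\le\alpha_1$ | $\alpha_1\le a_j\le\alpha_2$ | $a_j\ge\alpha_2$ |
|---|---|---|---|
| $z_j/a_j$ | $a_j/M_k(\alpha_1)$ | $a_j/M_k(a_j)$ | $\alpha_2/M_k(\alpha_2)$ |
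| $\Lambda_j/z_j$ | $M_k(\alpha_1)$ | $M_k(a_j)$ | $a_jM_k(\alpha_2)/\alpha_2$ |

By the rearrangement inequality, $v$ is the worst member of $\mathcal V_z$ for the allocation $z/Z$. Its cost there is $Z^2$. Approximating $z/Z$ by positive policies, we obtain

$$
Q^*_{\mathcal V_z}\le Z^2,
\qquad Q_{\mathcal V_z}(p)\ge\sum_jz_j^2/p_j\quad\text{for every }p. \tag{12}
$$

The next lemma combines these constraints without losing a logarithmic factor.

**Lemma A.2.** *If $y\in\mathbb R_+^n$ satisfies $\sum_jy_jz_j^2\le Z^2$ for every test vector, then $\sum_jy_j\bar s_j^2\le25\bar S$.*

*Proof.* By (11), every block $I$ of $P_k$ satisfies

$$
\sum_{j\in I}y_j\sigma_k(j)^2\le\{\sigma_k(I)+2\}^2.
$$

Since $\sigma_k(j)\le1$, any block can be cut into sub-blocks of $\sigma_k$-mass in $[1.5,2.5]$ and at most one remainder of mass below $1.5$. On the first range $(t+2)^2\le8.2t$, and on the second $(t+2)^2\le8.2t+4$. Thus every block satisfies

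$$
\sum_{j\in I}y_j\sigma_k(j)^2\le8.2\,\sigma_k(I)+4. \tag{13}
$$

If $F\ge0$ is bounded and unimodal, each nonempty set $\{j\in P_k:F(a_j)>t\}$ is a block. Integrating (13) over $t$ gives

$$
\sum_{j\in P_k}y_j\sigma_k(j)^2F(a_j)\le8.2\sum_{j\in P_k}\sigma_k(j)F(a_j)+4\sup F. \tag{14}
$$

For $k<K$, set

$$
\Delta_k(\alpha)=1-\frac{M_k(\alpha)}{M_{k+1}(\alpha)}=\sum_{i\in C_{k+1}}q_{k+1,\alpha}(i).
$$

This is a sum of unimodal functions whose maxima add up to $\bar s(C_{k+1})$. For $j\in P_k$,

$$
\sigma_k(j)-\sigma_{k+1}(j)=\sigma_k(j)\Delta_k(a_j),
\qquad
\sigma_k(j)^2-\sigma_{k+1}(j)^2\le2\sigma_k(j)^2\Delta_k(a_j).
$$

Applying (14) to each summand of $\Delta_k$ yields

$$
\sum_{j\in P_k}y_j\{\sigma_k(j)^2-\sigma_{k+1}(j)^2\}
\le16.4\sum_{j\in P_k}\{\sigma_k(j)-\sigma_{k+1}(j)\}+8\,\bar s(C_{k+1}). \tag{15}
$$

For $k=K$, put $\sigma_{K+1}=0$. Then (15) holds with $\bar s(C_1)$ in its last term. This follows from (13) and $\bar s(C_1)\ge\sum_jq_{1,\alpha}(j)=1$.

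Sum over $k=1,\dots,K$. Each unit's terms telescope from the index of its own class, giving

$$
\sum_jy_j\bar s_j^2\le16.4\,\bar S+8\,\bar S\le25\bar S. \qquad\square
$$

*Proof of Theorem 4.1.* The upper bound is Theorem 3.1. By (12), Lemma A.2 applies to $y_j=1/\{\kappa(p)p_j\}$. Together with Cauchy–Schwarz, it gives

$$
\bar S^2\le\sum_j\bar s_j^2/p_j\le25\kappa(p)\bar S.
$$

Thus $\kappa(p)\ge\bar S/25\ge S/25$. Using $s\le\bar s$ and $\bar S\le2S$ in the second inequality proves (4). □

*Proof of Theorem 4.2.* Let $\mathcal T$ be the random set queried on input $r=0$. Put

$$
\pi_j=\mathbb P(j\in\mathcal T),\qquad \nu_j=\pi_j+\sqrt B\,\bar s_j.
$$

Fix a test vector $z$ with its risk vector $v$. Define

$$
J=\{j:z_j>0,\ \pi_j\le1/4\},\qquad R=\sum_{j\in J}z_j^2/\nu_j.
$$

We claim that $R\le16\rho Z^2/B$. Since $Z\ge1$, we may assume $R\ge1/B$.

For $j\in J$, put $\eta_j=z_j^2/(4R\nu_j^2)$. By (11), $\eta_j\le1/(4RB)\le1$. Also, $\sum_{j\in J}\pi_j\eta_j\le1/4$. Independently for $j\in J$, let

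$$
r_j=\begin{cases}\sqrt{v_j/\eta_j}&\text{with probability }\eta_j,\\0&\text{otherwise,}\end{cases}
$$

and set all other residuals to zero. Both $r$ and $-r$ are allowed in (5) with the set $\mathcal V_z$.

Run the procedure on $r$, $-r$, and $0$ with the same internal randomness, independent of $r$. On the event $E$ that $r$ vanishes on $\mathcal T$, the three runs return the same estimate. The squared errors for $r$ and $-r$ then average to at least $\theta(r)^2$.

A union bound gives

$$
\mathbb P(E^c\mid r_j\ne0)\le\pi_j+\sum_{i\in J}\pi_i\eta_i\le\frac12 .
$$

Consequently,

$$
\mathbb E\{\theta(r)\mathbf 1_E\}\ge\frac12\sum_{j\in J}z_j\sqrt{\eta_j}=\frac{\sqrt R}{4}.
$$

By Jensen's inequality, one of the two mean squared errors is at least $R/16$. The claim now follows from (5) and (12).

For $j\notin J$ with $z_j>0$, we have $\nu_j>1/4$ and $z_j\le2s_j\le2/B$. These units contribute at most $8Z/B$ to $\sum_jz_j^2/\nu_j$. Hence every test vector satisfies

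$$
\sum_jz_j^2/\nu_j\le24\rho Z^2/B.
$$

Lemma A.2 gives $\sum_j\bar s_j^2/\nu_j\le600\rho\bar S/B$. By Cauchy–Schwarz, $\sum_j\nu_j\ge B\bar S/(600\rho)$. Therefore

$$
\sum_j\pi_j\ge\bar S\left(\frac{B}{600\rho}-\sqrt B\right)\ge\frac{BS}{1200\rho}. \qquad\square
$$

### A.5 Proof of the clipping bounds

*Proof of Proposition 5.1.* Put $H=\sup_{v\in\mathcal V}\sum_i\Lambda_iv_i$. Both $H$ and $Q^*_{\mathcal V}/B$ are at most $Q^*_{\mathcal V}(B)$. Parts (i) and (ii) follow from (3) and the inequality

$$
1/\min(1,t)\le1+1/t.
$$

For (iii), the assumption gives $\Lambda_i=s_iw_i\le\eta w_i/B$, so $H\le\eta Q^*_{\mathcal V}/B$ by (3). Clipping $Bp$ for a nearly minimax $p$ shows that $Q^*_{\mathcal V}(B)\le Q^*_{\mathcal V}/B+H$. Finally, the minimax value of (2) lies between $Q^*_{\mathcal V}(B)-H$ and $Q^*_{\mathcal V}(B)$. □

## B ADDITIONAL RELATED WORK

**Robust active inference and design.** The factorization into loading and residual risk appears in Zrnic & Candès (2024). We take the robust criterion, and the principle of perturbing only the residual risk, from Anonymous (2026). As that paper notes, the exponent $2/3$ already occurs in the minimax designs of Wiens (2000). Li et al. (2025) compare several constraint sets and recommend an $L_2$ ball with a cross-validated radius. OPAL (Ma & Candès, 2026) instead regularizes the policy through splines. None of these works bounds the loss from choosing the wrong ambiguity set uniformly over a class such as ours.

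**Simultaneous optimization.** Solutions that are good for many norms at once were studied by Azar et al. (2004) and Goel & Meyerson (2006). Their majorization approach reduces symmetric norms to sums of the largest coordinates. In our setting, mixing the optimal policies for dyadic numbers of coordinates gives the $O(\log n)$ baseline mentioned in the introduction. Theorem 3.2 replaces it by a sharp bound that does not depend on $n$.

**Sensitivity sampling.** The auxiliary score $\bar s$ is the pointwise maximum of the distributions $q_{k,\alpha}$. Normalizing such an envelope is the idea behind Shtarkov's (1987) universal code and sensitivity sampling (Langberg & Schulman, 2010). Scores computed from a prefix also occur in online row sampling (Cohen et al., 2016). What is new here is that one explicit score controls every ordered ambiguity set, and that its sum is necessary on every instance.

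**Proof ingredients.** Monotonicity under swaps goes back at least to Hollander et al. (1977). Lemma A.1 combines the zero–one principle for comparison networks (Knuth, 1973) with the classical greedy rule for scheduling unit jobs. It is closely related to the decomposition of Bruhat interval polytopes into matroid polytopes (Kodama & Williams, 2015). The rare residuals used for Theorem 4.2 are a standard lower-bound device (Bahadur & Savage, 1956; Devroye et al., 2016).
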